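\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Emin}{\mathcal E_{\min}}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp bounds for the maximum spectral relative error of local schemes for chiral first-order operators on tori}
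\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cL$ be an invertible, self-adjoint, first-order elliptic system with smooth coefficients on the torus $\T^d$, whose principal symbol has non-zero Chern number. We study the infimum $\Emin(\eta,\kappa)$ of the maximum spectral relative error over all consistent Hermitian schemes, on arbitrary mapped grids, with stencil width $\eta$ and a mass matrix of condition number at most $\kappa$. The schemes need not have a spectral symbol.

We prove that, for large $\eta$ and up to constant factors in $\eta$, this infimum is the error made by shifting the index $k$ of the exact eigenvalues by $\lfloor k/(\eta\sqrt\kappa)^d\rfloor$. For scalar operators on the circle, $\Emin=(2+o(1))/(\pi\eta\sqrt\kappa)$ as $\eta\to\infty$, uniformly in $\kappa$. For the antiperiodic Dirac operator on the cubic torus of odd dimension $d\ge3$, the exact order is $1/(\eta^2\kappa)$. The upper bounds are realized by schemes with auxiliary unknowns.
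\end{abstract}

\section{Introduction}

When a self-adjoint differential operator $\cL$ is replaced by a $d_n\times d_n$ matrix $L_n$, the quality of the whole discrete spectrum is measured by the \emph{maximum spectral relative error}
\begin{equation}\label{eq:E}
\cE:=\limsup_{n\to\infty}\cE_n,\qquad
\cE_n:=\max_{\substack{-d_n^-\le k\le d_n^+\\ k\ne0}}\left|\frac{\lambda_k(L_n)}{\lambda_k(\cL)}-1\right|.
\end{equation}
The eigenvalues are numbered outwards from zero, and $d_n^+$, $d_n^-$ are the numbers of non-negative and of negative eigenvalues of $L_n$.

Bianchi \cite{Bianchi} related $\cE$ to the monotone rearrangement of the spectral symbol of the scheme. For a Sturm--Liouville model he showed that $\cE$ is driven to zero by the grid coming from the Liouville transformation, combined with schemes of increasing order. He then asked for a good balance between this error and the computational cost. The two-sided numbering in \eqref{eq:E} is made for operators that are unbounded in both directions, but the examples in \cite{Bianchi} are all positive. For positive Sturm--Liouville operators a short stencil is not in itself an obstacle, since three-point schemes on special grids can match the first $n$ eigenvalues exactly \cite{BDK}.

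Here we determine the best possible balance for a basic class of indefinite operators. Let $\cL$ be an invertible, self-adjoint, first-order elliptic system with smooth coefficients on $\T^d$. Assume that it is \emph{chiral}, meaning that its principal symbol has non-zero Chern number. Let $\Emin(\eta,\kappa)$ be the infimum of $\cE$ over the consistent Hermitian schemes on mapped grids that have stencil width $\eta$ and a mass matrix of condition number at most $\kappa$ (Definition~\ref{def:scheme}). Both parameters enter through the \emph{effective width}
\[
S:=\eta\sqrt\kappa .
\]
We prove that, for all $\eta\ge\eta_0(\cL)$ and $\kappa\ge1$,
\begin{equation}\label{eq:intro1}
\gamma(CS^d)\le\Emin(\eta,\kappa)\le\gamma(cS^d),\qquad
\gamma(s):=\sup_{k\ge1,\ \pm}\left(1-\frac{\lambda_{\pm k}(\cL)}{\lambda_{\pm(k+\lfloor k/s\rfloor)}(\cL)}\right).
\end{equation}
Thus the best local scheme behaves like the exact spectrum with one extra eigenvalue inserted after every $S^d$ or so true ones. For scalar operators on the circle we also find the constant:
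\begin{equation}\label{eq:intro2}
\frac{2}{\pi\eta\sqrt\kappa+6}\le\Emin(\eta,\kappa)\le\frac{2+o(1)}{\pi\eta\sqrt\kappa}.
\end{equation}
The lower bound holds for every $\eta$ and $\kappa$. The $o(1)$ refers to $\eta\to\infty$ and is uniform in $\kappa$. So, for these operators, no grid can replace an increase of the effective width, and the convergence in $S$ is only of first order. In higher dimension the rate depends on the fine structure of the spectrum. It is exactly $S^{-2}$ for the antiperiodic Dirac operator on the cubic torus of odd dimension $d\ge3$, and it is $o(S^{-2})$ on irrational flat tori of odd dimension $d\ge5$.

The source of the error is well known. In numerical analysis it appears as the parasitic branch of centred schemes \cite{VB}, and in lattice field theory as fermion doubling. The Nielsen--Ninomiya theorem \cite{NN,Friedan} says that this branch is unavoidable for local translation invariant Hamiltonians. For no-go theorems in other settings see \cite{Zenkin,FM}. Mass matrices can trade the spurious zero of the symbol for a pole \cite{Stacey}, but $\cE$ penalizes both. We are not aware of an earlier determination of the least error in terms of the stencil or of the mass matrix.

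We borrow two ideas. The lower bound uses topologically non-trivial gauge transformations and their compositions with self-coverings of the torus, as Vafa and Witten did to bound the eigenvalues of Dirac operators \cite{VW,Atiyah}. We combine them with a Bernstein inequality for matrix pencils. The upper bound uses Wilson's term \cite{Wilson}, whose effect on norm resolvent convergence is studied in \cite{CGJ}. We use it to couple $\cL$ to a much faster mirror copy, and we tune it so that the spectral symbol stays below Weyl's law.

The sections are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:setting} defines the operators and the schemes.
\item Section~\ref{sec:lower} gives a lower bound on the number of spurious eigenvalues in every long interval (Theorem~\ref{thm:spurious}).
\item Section~\ref{sec:upper} constructs the extremal schemes (Theorem~\ref{thm:construction}). Two technical lemmas are postponed to Appendix~\ref{app}.
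\item Section~\ref{sec:main} proves \eqref{eq:intro1} and \eqref{eq:intro2}, and treats the Dirac operator.
\end{itemize}

\subsection{About the notations}
We put $\T^d=\mathbb R^d/\Z^d$, with the distance induced by the maximum norm, and $D_j=-i\partial_j$. Eigenvalues are repeated according to multiplicity and ordered as $\dots\le\lambda_{-1}<0\le\lambda_1\le\cdots$. We write $\lambda_k$ for $\lambda_k(\cL)$, and $N(X;I)$ for the number of eigenvalues of $X$ in the interval $I$. The letters $c,C$ denote positive constants that depend only on $\cL$, unless we say otherwise, and $A\asymp B$ means $cB\le A\le CB$.

\section{Chiral operators and local schemes}\label{sec:setting}

\subsection{The operators}\label{ssec:op}
On $H=L^2(\T^d;\C^m)$ consider
\begin{equation}\label{eq:L}
\cL=\frac12\sum_{j=1}^d(a_jD_j+D_ja_j)+a_0,\qquad \sigma(x,\xi)=\sum_{j=1}^d a_j(x)\xi_j ,
\end{equation}
where $a_0,\dots,a_d$ are smooth Hermitian matrix functions. We always assume that $\sigma(x,\xi)$ is invertible for $\xi\neq0$ and that $0$ is not an eigenvalue of $\cL$. The domain of $\cL$ is $H^1$. Weyl's law for systems \cite{Ivrii} reads
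\begin{equation}\label{eq:weyl}
|\lambda_{\pm k}|=(k/w)^{1/d}+O(1),\qquad
w=\frac1{d(2\pi)^d}\int_{\T^d}\int_{\mathbb S^{d-1}}\sum_{s_0>0}s_0^{-d}\,de\,dx ,
\end{equation}
where $s_0$ runs over the eigenvalues of $\sigma(x,e)$. Summing $|s_0|^{-d}$ over $s_0<0$ gives the same $w$, because $\sigma$ is odd in $\xi$. In particular $|\lambda_{\pm k}|\asymp k^{1/d}$ for all $k\ge1$.

The function $\gamma$ in \eqref{eq:intro1} is non-increasing. The $k$-th term of the supremum vanishes for $k<s$, and it equals $1-(1+\lfloor k/s\rfloor/k)^{-1/d}+O(k^{-1/d})$ in general. Hence
\begin{equation}\label{eq:gamma}
c\,s^{-1}\le\gamma(s)\le C s^{-1/d}\qquad(s\ge1).
\end{equation}

\begin{definition}[Chirality]
Let $E^+$ be the vector bundle over $\T^d\times\mathbb S^{d-1}$ spanned by the eigenvectors of $\sigma$ with positive eigenvalue. The \emph{Chern number} of $\cL$ is the integer $\nu=\int_{\{x\}\times\mathbb S^{d-1}}\ch(E^+)$. We call $\cL$ \emph{chiral} if $\nu\neq0$.
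\end{definition}

Chirality forces $d$ to be odd. For $d=1$, $\nu$ is the signature of $a_1$. The Dirac operators of Section~\ref{ssec:dirac} have $\nu=\pm1$.

We need the index theorem for Toeplitz operators \cite{BD}. Let $P_t$ be the spectral projection of $\cL$ for $(t,\infty)$, acting on $H\otimes\C^q$, and let $g:\T^d\to U(q)$ be continuous. Then $P_tgP_t$ is Fredholm on $\ran P_t$, and its index is $\pm\int_{\T^d\times \mathbb S^{d-1}}\ch(g)\ch(E^+)$, independently of $t$.

For odd $d$, fix a smooth map $G_1:\T^d\to U(q)$ whose Chern character is a generator of $H^d(\T^d;\Z)$. This is the Bott element, and for $d=1$ we take $q=1$ and $G_1(y)=e^{2\pi iy}$. Put $G_\ell(y)=G_1(\ell y)$. For every homeomorphism $\tau$ of $\T^d$ the map $y\mapsto\ell\,\tau^{-1}(y)$ has degree $\pm\ell^d$, so
\begin{equation}\label{eq:index}
\bigl|\ind P_t(G_\ell\circ\tau^{-1})P_t\bigr|=\ell^d|\nu| .
\end{equation}

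\subsection{The schemes}
\begin{definition}[Schemes of class $(\eta,\kappa)$]\label{def:scheme}
A \emph{scheme} for $\cL$ consists, for each $n$, of Hermitian $d_n\times d_n$ matrices $K_n$ and $M_n>0$, of nodes $x_1,\dots,x_{d_n}\in\T^d$ (repetitions are allowed), and of a linear map $R_n:H\to\C^{d_n}$. We put $\ip vu_n=\ip{M_nv}u$ and $L_n=M_n^{-1}K_n$. We require $d_n\to\infty$ and the following two properties.
\begin{itemize}
\item[(S1)] The $R_n$ are uniformly bounded with respect to $\|\cdot\|_n$. For all $u\in H$ and $g\in C(\T^d)$,
\[
\|R_nu\|_n\to\|u\|,\qquad \|R_n(gu)-\diag(g(x_i))R_nu\|_n\to0 .
\]
\item[(S2)] For every smooth $u$ there are $u_n\in\C^{d_n}$ with $\|u_n-R_nu\|_n+\|L_nu_n-R_n\cL u\|_n\to0$.
\end{itemize}
The scheme is of \emph{class $(\eta,\kappa)$} if, moreover:
\begin{itemize}
\item[(S3)] $I\le M_n\le\kappa I$, and there is a homeomorphism $\tau$ of $\T^d$, independent of $n$, with the following property. If $y_i=\tau^{-1}(x_i)$, then the $(i,j)$ entries of $K_n$ and $M_n$ vanish whenever $\dist(y_i,y_j)>\eta\,d_n^{-1/d}$.
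\end{itemize}
We denote by $\Emin(\eta,\kappa)$ the infimum of $\cE$ over all schemes of class $(\eta,\kappa)$.
\end{definition}

Condition (S1) says that the $i$-th unknown is located at $x_i$, and (S2) is a weak form of consistency. By density and a diagonal argument, (S2) extends to $u\in H^1$. It also implies that every eigenvalue of $\cL$ is a limit of eigenvalues of $L_n$.

For $d=1$ and $y_i=i/d_n$, the locality in (S3) means cyclic bandwidth $\eta$ on the mapped grid $\tau(i/d_n)$. Hermitian finite differences have $\kappa=1$, once the quadrature weights are absorbed in $R_n$. Finite elements and isogeometric Galerkin schemes of fixed degree, with a stable local basis, are covered by taking for $R_nu$ the coefficients of the $L^2$ projection of $u$. Dissipative schemes are not covered.

\section{Counting the spurious eigenvalues}\label{sec:lower}

\subsection{A Bernstein inequality for matrix pencils}
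Fix points $y_1,\dots,y_N\in\T^d$, and call a matrix \emph{$r$-local} if its $(i,j)$ entry vanishes whenever $\dist(y_i,y_j)>r$. For $p\in\Z^d$ put $E_p=\diag(e^{2\pi ip\cdot y_i})$. For a smooth map $G=\sum_p\hat G_pe^{2\pi ip\cdot y}$ with values in $U(q)$, put $[G]=\sum_p|p|_1\|\hat G_p\|$.

\begin{lemma}\label{lem:bernstein}
Let $P$ and $M$ be $r$-local Hermitian matrices with $0\le P\le M$ and $I\le M\le\kappa I$, where $r\le1$. Put $\mathcal R(v)=\ip{Pv}v/\ip{Mv}v$.
\begin{itemize}
\item[(i)] With $\vartheta=2\pi r|p|_1$, we have $|\mathcal R(E_pv)-\mathcal R(v)|\le\frac12\vartheta\sqrt\kappa+C_\kappa\vartheta^2$.
\item[(ii)] Let $U=\diag(G(y_i))$ act on $\C^N\otimes\C^q$, and identify $P,M$ with $P\otimes I,M\otimes I$. Then
\[
\|[M,U]\|\le C_{\kappa,G}\,r,\qquad |\mathcal R(Uv)-\mathcal R(v)|\le4\pi r\sqrt\kappa\,[G]+C_{\kappa,G}\,r^2 .
\]
\end{itemize}
The constants depend only on the indicated quantities.
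\end{lemma}

\begin{proof}
(i) We prove at the same time that
\begin{equation}\label{eq:B}
\|M^{-1/2}(E_p^*PE_p-P)M^{-1/2}\|\le\vartheta\sqrt\kappa+C_\kappa\vartheta^2 .
\end{equation}
Both claims are trivial for $\vartheta=0$, and for $\vartheta>1$ if $C_\kappa$ is large. So let $0<\vartheta\le1$ and $|v|=1$. For each pair with $\dist(y_j,y_k)\le r$, let $\delta_{jk}\in[-r,r]^d$ represent $y_k-y_j$. Define
\[
\alpha_1(t)=\sum_{j,k}P_{jk}\bar v_jv_k\,e^{2\pi it\,p\cdot\delta_{jk}},
\]
and define $\alpha_2$ in the same way from $M-P$. These are real exponential sums with frequencies in $[-\vartheta,\vartheta]$. For integer $t$ we have $\alpha_1(t)=\ip{PE_p^tv}{E_p^tv}$, and similarly for $\alpha_2$. Hence $\alpha_1,\alpha_2\ge0$ and $1\le\alpha_1+\alpha_2\le\kappa$ on $\Z$.

Let $\alpha$ be one of $\alpha_1$, $\alpha_2$, $\alpha_1+\alpha_2$. By Bernstein's inequality \cite[Chapter 11]{Boas}, $\alpha$ differs from its piecewise linear interpolant on $\Z$ by at most $\frac18\sup|\alpha''|\le\frac18\vartheta^2\sup|\alpha|$. It follows that $\sup|\alpha|\le2\kappa$ and that the difference is at most $\delta/4$, where $\delta=\kappa\vartheta^2$. Therefore, on the whole real line,
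\[
\alpha_1+\delta\ge0,\qquad\alpha_2+\delta\ge0,\qquad1\le\alpha_1+\alpha_2+2\delta\le\kappa+3\delta .
\]
An entire function of exponential type $\vartheta$ that is bounded and non-negative on $\mathbb R$ is, on $\mathbb R$, the squared modulus of an entire function of type $\vartheta/2$ \cite[Section 7.5]{Boas}. Write $\alpha_j+\delta=|\phi_j|^2$ and $\phi=(\phi_1,\phi_2)$. Bernstein's inequality, applied to the scalar products of $\phi$ with unit vectors, gives $|\phi'|\le\frac12\vartheta\sqrt{\kappa+3\delta}$. Since $|\phi|\ge1$,
\[
\left|\frac d{dt}\frac{|\phi_1|^2}{|\phi|^2}\right|
\le\frac{2|\phi_1||\phi_2|\,(|\phi_2||\phi_1'|+|\phi_1||\phi_2'|)}{|\phi|^4}
\le\frac{|\phi'|}{|\phi|}\le\frac\vartheta2\sqrt{\kappa+3\delta}.
\]
At $t=0$ and $t=1$ the quotient $|\phi_1|^2/|\phi|^2$ is within $\delta$ of $\mathcal R(v)$ and $\mathcal R(E_pv)$, respectively. This proves (i).

Next, $|\alpha_1(1)-\alpha_1(0)|\le2|\phi_1(0)|\sup|\phi'|+\sup|\phi'|^2$. Moreover $|\phi_1(0)|\le\ip{Mv}v+\delta$, because $\ip{Mv}v\ge1$. This proves \eqref{eq:B}.

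(ii) Here $O(\cdot)$ may depend on $\kappa$ and $G$. Taking $P=M$ in \eqref{eq:B}, we get
\[
\|[M,E_p]\|=O(\vartheta+\vartheta^2),\qquad\|M^{-1/2}E_pM^{1/2}\|\le1+O(\vartheta+\vartheta^2).
\]
Since $U=\sum_pE_p\otimes\hat G_p$ with rapidly decreasing coefficients, $\|[M,U]\|=O(r)$. Hence $\|M^{-1/2}U^*M^{1/2}\|\le1+O(r)$. Now use
\[
U^*PU-P=\sum_pU^*(E_p\otimes\hat G_p)(E_p^*PE_p-P).
\]
Together with \eqref{eq:B}, this gives
\[
\|M^{-1/2}(U^*PU-P)M^{-1/2}\|\le2\pi r\sqrt\kappa\,[G]+O(r^2),
\]
and the same holds with $M$ in place of $P$. So, when $v$ is replaced by $Uv$, the numerator and the denominator of $\mathcal R$ each change by at most $(2\pi r\sqrt\kappa[G]+O(r^2))\ip{Mv}v$. As $0\le\mathcal R\le1$, (ii) follows.
\end{proof}

\subsection{Spurious eigenvalues in long intervals}

\begin{theorem}\label{thm:spurious}
Let $\cL$ be chiral. There is a constant $C_0=C_0(\cL)$ with the following property. Take a scheme of class $(\eta,\kappa)$ with $\cE<\infty$, an integer $\ell\ge1$, and real numbers $t_1,t_2$ outside the spectrum of $\cL$ such that
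\[
t_2-t_1>C_0\,\ell\,(1+\cE)\,S .
\]
Then, for all large $n$,
\[
N(L_n;(t_1,t_2])\ge N(\cL;(t_1,t_2])+\ell^d|\nu|/q .
\]
For $d=1$ we have $q=1$, and one can take $C_0=\pi/w$.
\end{theorem}

\begin{proof}
We tensor everything with $\C^q$. By \eqref{eq:index} we can choose $G\in\{G_\ell,G_\ell^*\}$ so that $g=G\circ\tau^{-1}$ satisfies $\ind P_tg^*P_t=\ell^d|\nu|$. Note that $[G]=\ell[G_1]$. Put $U_n=\diag(g(x_i))=\diag(G(y_i))$. We shall exhibit a large subspace on which $L_n-t_1$ is positive definite.

\emph{Step 1: the gauge transform of the modes above $t_2$.}
Let $r_n=\eta d_n^{-1/d}$, let $\lambda_{\min}$ be the smallest eigenvalue of $L_n$, and let $\Lambda_n$ be the diameter of its spectrum. By (S2), $d_n^\pm\to\infty$. By \eqref{eq:E}, \eqref{eq:weyl} and the concavity of $t^{1/d}$,
\[
\limsup_{n\to\infty} r_n\Lambda_n\le2(2w)^{-1/d}(1+\cE)\,\eta .
\]
Apply Lemma~\ref{lem:bernstein}(ii) to $P=(K_n-\lambda_{\min}M_n)/\Lambda_n$. It shows that replacing $v$ by $U_nv$ changes the Rayleigh quotient $\ip{L_nv}v_n/\|v\|_n^2$ by at most $C_0\ell(1+\cE)S+o(1)$, uniformly in $v$, with $C_0=8\pi(2w)^{-1/d}[G_1]$. For $d=1$ we use part (i) with $p=\pm\ell$ instead, and obtain $C_0=\pi/w$.

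Let $\mathcal V_n$ be the span of the eigenvectors of $L_n$ with eigenvalue greater than $t_2$. Then there is $\delta>0$ such that, for large $n$,
\begin{equation}\label{eq:pos1}
\ip{(L_n-t_1)z}z_n\ge\delta\|z\|_n^2\qquad(z\in U_n\mathcal V_n).
\end{equation}

\emph{Step 2: the modes supplied by the index.}
Let $F$ be the kernel of the Fredholm operator $P_{t_2}g^*:\ran P_{t_1}\to\ran P_{t_2}$. Its dimension is finite and at least equal to the index, so
\begin{equation}\label{eq:dimF}
\dim F\ge qN(\cL;(t_1,t_2])+\ell^d|\nu| .
\end{equation}
Apply (S2) to $u=(\cL-t_1)^{-1}f$ for $f$ in a basis of $F$, and extend linearly. This gives linear maps $f\mapsto u_n$ with $u_n=R_nu+o(1)\|f\|$ and $(L_n-t_1)u_n=R_nf+o(1)\|f\|$. Since $F\subset\ran P_{t_1}$, the form $\ip f{(\cL-t_1)^{-1}f}$ is positive definite on $F$. By (S1) and polarization, after decreasing $\delta$,
\begin{equation}\label{eq:pos2}
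\ip{(L_n-t_1)u_n}{u_n}_n\ge\delta\|f\|^2\qquad(f\in F,\ n\text{ large}).
\end{equation}

\emph{Step 3: the cross terms.}
Let $\psi$ be an eigenfunction of $\cL$ with eigenvalue $\lambda<t_2$, and let $\psi_n$ be given by (S2). Then $\|(L_n-\lambda)\psi_n\|_n\to0$, while $L_n-\lambda\ge t_2-\lambda$ on the invariant subspace $\mathcal V_n$. Hence $\ip{R_n\psi}v_n=o(1)\|v\|_n$, uniformly for $v\in\mathcal V_n$. By density this holds for every $\psi\in\ker P_{t_2}$, and in particular for $\psi=g^*f$ with $f\in F$.

Now let $z=U_nv$ with $v\in\mathcal V_n$. Using $\|[M_n,U_n]\|\to0$ and (S1), we have, up to errors $o(1)\|f\|\|z\|_n$,
\begin{equation}\label{eq:cross}
\ip{(L_n-t_1)u_n}z_n\simeq\ip{R_nf}{U_nv}_n\simeq\ip{U_n^*R_nf}v_n\simeq\ip{R_n(g^*f)}v_n\simeq0 .
\end{equation}

By \eqref{eq:pos1}, \eqref{eq:pos2} and \eqref{eq:cross}, for large $n$ the form of $L_n-t_1$ is positive on $u_n+z$ whenever $(f,z)\ne(0,0)$. The min-max principle gives
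\[
qN(L_n;(t_1,\infty))\ge\dim F+qN(L_n;(t_2,\infty)),
\]
and we conclude by \eqref{eq:dimF}.
\end{proof}

\section{Schemes with a fast mirror branch}\label{sec:upper}

Theorem~\ref{thm:spurious} leaves room for a spurious spectrum like that of $-V\cL$, with $V$ of order $S$. We now show that this can be the only error, up to the top of the discrete spectrum.

\begin{theorem}\label{thm:construction}
Let $\cL$ and $\cL_1$ be operators as in Section~\ref{ssec:op} with the same principal symbol, and let $0<\eps\le1$. There are constants $T_0$ and $C_1$, depending only on these data, such that the following holds. If $T\ge T_0$, $\kappa\ge1$ and $\eta\ge C_1T$, then the operator
\[
\cL'=\cL\oplus(-V\cL_1),\qquad V=T\sqrt\kappa,
\]
has a scheme of class $(\eta,\kappa)$ whose maximum spectral relative error with respect to $\cL'$ is zero. If $d=m=1$ and $a_1\equiv1$, one can take $C_1=(1+4\eps)/\pi$.
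\end{theorem}

The Weyl constant of $\cL'$ is $w'=w(1+V^{-d})$. A scheme for $\cL'$ is also a scheme for $\cL$, by restricting $R_n$ to the first summand.

\subsection{The basic pencil and its spectral symbol}
We work on the grid $(n^{-1}\Z/\Z)^d$. Let $\nabla_j$ be the undivided forward difference, and let $D_j^{(n)}=\frac n{2i}(\nabla_j-\nabla_j^*)$ be the central difference approximation of $D_j$. Replacing $D_j$ by $D_j^{(n)}$ in \eqref{eq:L} turns $\cL$ and $\cL_1$ into Hermitian matrices $A_n$ and $A_{1,n}$. Put
\[
\chi(x)=1+2\dist(j_0x_1,\Z)\in[1,2],
\]
where the integer $j_0$ will be chosen below, and define
\begin{equation}\label{eq:pencil}
K_n=\begin{pmatrix}A_n&W_n\\W_n&-VA_{1,n}\end{pmatrix},\qquad
W_n=\frac{\eps T\kappa n}{4d}\sum_j\nabla_j^*\chi\nabla_j,\qquad
M_n=I+\frac{\kappa-1}{4d}\sum_j\nabla_j^*\nabla_j .
\end{equation}
These matrices couple only nearest neighbours. For $\theta\in[-\pi,\pi]^d$ write $\sin\theta=(\sin\theta_j)_j$ and
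\[
\rho=\frac1d\sum_j\sin^2\frac{\theta_j}2,\qquad\mu=1+(\kappa-1)\rho,\qquad z=\eps T\kappa\,\chi(x)\,\rho .
\]
The symbol of $M_n$ is $\mu$, and $\max(1,\kappa\rho)\le\mu\le\kappa$. The symbol of $L_n/n=M_n^{-1}K_n/n$ is
\[
\omega(x,\theta)=\frac1\mu\begin{pmatrix}\sigma(x,\sin\theta)&zI\\zI&-V\sigma(x,\sin\theta)\end{pmatrix}.
\]
This means that the measures $n^{-d}\sum_k\delta_{\lambda_k(L_n)/n}$ converge weakly to the measure $\varphi$ defined by
\[
\int F\,d\varphi=(2\pi)^{-d}\iint\tr F(\omega(x,\theta))\,d\theta\,dx .
\]
This is a standard fact of GLT theory \cite{BGS}. It follows directly by approximating $M_n^{-1}$ with polynomials in $M_n$ and computing the traces of the powers of $L_n/n$, whose diagonal entries involve the coefficients only within distance $O(1/n)$.

\begin{lemma}\label{lem:density}
There are $j_0$ and $T_0$, depending only on $\sigma$ and $\eps$, such that for all $T\ge T_0$ and $\kappa\ge1$ the measure $\varphi$ has a density bounded by $dw'|t|^{d-1}$.
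\end{lemma}

\begin{proof}
Constants may depend on $\sigma$ and $\eps$, but not on $T$, $\kappa$ or $j_0$. Each eigenvalue $s$ of $\sigma(x,\sin\theta)$ gives one non-negative and one non-positive eigenvalue of $\omega$. The non-negative one is
\begin{equation}\label{eq:f}
f=\frac{\max(s,-Vs)+\Delta}{\mu},\qquad
\Delta=\sqrt{\Bigl(\frac{1+V}2\,s\Bigr)^2+z^2}-\frac{1+V}2\,|s| .
\end{equation}
The other is obtained by changing the signs of $s$ and $f$. So $\varphi$ is even, and we only consider $t>0$. Write $\theta=re$ with $|e|=1$, and put $u=r\sqrt\kappa\ge r$. Let $\delta>0$ be a small constant, and put $\beta(t)=\min(1,t^2)$.

\emph{The region $u\le\delta$.}
Fix $x$ and $e$, and let a prime denote the derivative in $r$, which exists almost everywhere. Let $s(r)$ and $s_0$ be the $i$-th eigenvalues of $\sigma(x,\sin re)$ and $\sigma(x,e)$, so that $|s_0|\asymp1$. The matrix $\sigma(x,r^{-1}\sin re)$ has derivative $O(r)$, hence so does its $i$-th eigenvalue $s/r$. Therefore
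\[
s=s_0r\,(1+O(r^2)),\qquad s'=s_0(1+O(r^2)).
\]
We also have $r\rho'/\rho=2+O(r^2)$, $\mu=1+O(u^2)$ and $r\mu'=O(u^2)$.

The ratio $\zeta=2z/((1+V)|s|)$ satisfies $\zeta\asymp u$, and it increases with $r$ if $\delta$ is small. From $\Delta=\frac{1+V}2|s|(\sqrt{1+\zeta^2}-1)$ we get $\Delta\asymp Vru^2$ and $r\Delta'/\Delta\ge1-O(r^2)$. Thus, for small $\delta$,
\begin{equation}\label{eq:der}
(\Delta/\mu)'\ge cVu^2,\qquad(|s|/\mu)'=|s_0|(1+O(u^2)).
\end{equation}
If $f$ increases with $r$, then the image of $r^{d-1}dr$ under $f$ has density $r^{d-1}/f'$ at $t=f(r)$. We estimate this density in two cases.

Suppose $s_0>0$. For large $T$, \eqref{eq:der} gives $f'\ge s_0(1+cVu^2)$, and so $t\ge s_0r$. On the other hand $t\le Cr(1+Vu^2)$. If $Vu^2\le1$, this gives $t\le Cu$. Hence $Vu^2\ge c\beta(t)$ in any case, and the density is at most
\[
s_0^{-d}\,t^{d-1}(1-c\beta(t)).
\]

Suppose $s_0<0$. Then $f'\ge V|s_0|(1-Cu^2)$, where $C\delta^2\le\frac12$ for small $\delta$. So $t\ge V|s_0|r(1-Cu^2)\ge cu$. Hence $u^2\le C\beta(t)$, and the density is at most
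\[
(V|s_0|)^{-d}\,t^{d-1}(1+C\beta(t)).
\]

Integrating in $x$ and $e$ and using \eqref{eq:weyl}, we find that this region contributes at most
\begin{equation}\label{eq:inner}
dw\,t^{d-1}\bigl(1+V^{-d}-c\beta(t)+CV^{-d}\beta(t)\bigr)
\end{equation}
to the density of $\varphi$.

\emph{The region $u>\delta$.}
Here $\kappa\rho\ge c$, so $\mu\asymp\kappa\rho$. It follows that $z/\mu\asymp T$ and $V|\sin\theta|/\mu\le CT$. By \eqref{eq:f},
\[
f\ge cT,\qquad \frac{\partial f}{\partial\chi}\ge cT,\qquad\left|\frac{\partial f}{\partial s}\right|\le\frac V\mu .
\]
Moreover, $s$ is Lipschitz in $x_1$ with constant $C|\sin\theta|$. The function $\chi$ is linear, with slope $\pm2j_0$, on each of $2j_0$ intervals. On each of them $\pm\partial f/\partial x_1\ge2j_0cT-CT$, which is at least $j_0cT$ once $j_0$ is fixed large enough. So, for fixed $\theta,x_2,\dots,x_d$, the image of $dx_1$ under $f$ has density at most $C/T$ and is supported in $t\ge cT$. For large $T$, this region therefore contributes at most $CT^{-d}t^{d-1}\beta(t)$.

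Add this to \eqref{eq:inner}. For large $T$ the term $-c\beta(t)$ absorbs the two positive terms containing $\beta(t)$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:construction}}
We first bound the spectrum of the pencil \eqref{eq:pencil}. From $\kappa\rho\le\mu$ and $1\le\mu$ we get
\[
0\le W_n\le2\eps TnM_n,\qquad \|\nabla_jv\|\,\|v\|\le C\kappa^{-1/2}\ip{M_nv}v .
\]
Hence, for large $n$, all eigenvalues of $L_n$ lie in $[-T_1n,T_1n]$ with $T_1=CT$. If $d=m=1$ and $a_1\equiv1$, then
\[
\frac{V|\sin\theta|}{\mu}=\frac{2T\sqrt\kappa\,|\sin\frac\theta2\cos\frac\theta2|}{\cos^2\frac\theta2+\kappa\sin^2\frac\theta2}\le T ,
\]
and the terms of order zero contribute $O(1)$ as $n\to\infty$. In this case we can take $T_1=(1+3\eps)T$.

Choose $C_1$ so that $\eta\ge C_1T$ implies $\eta^d>2w'T_1^d$. In the scalar case $2w'=(1+1/V)/\pi$, so $C_1=(1+4\eps)/\pi$ works for large $T$. Put $Q_n=\lfloor(\eta n)^d/2\rfloor$.

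By Lemma~\ref{lem:low}, the pencil is a scheme for $\cL'$ and satisfies \eqref{eq:recip}. Together with Lemma~\ref{lem:density}, this allows us to apply Lemma~\ref{lem:fill}. We obtain a real diagonal matrix $Y_n$ such that $L_n\oplus Y_n$ has size $d_n=2Q_n$ and zero maximum spectral relative error with respect to $\cL'$. Take the pencil $(K_n\oplus Y_n,M_n\oplus I)$, place the new unknowns at arbitrary nodes, and extend $R_n$ by zero. Conditions (S1) and (S2) are unaffected. Condition (S3) holds with $\tau$ the identity, because $1/n\le\eta d_n^{-1/d}$. \qed

\begin{remark}
These schemes are meant to show that the lower bounds are sharp. Most of their unknowns are decoupled, and we make no claim about their high eigenvectors.

At the price of a constant factor in $\eta$, they can be written with exactly $m$ unknowns at each node of a uniform grid. Take $d_n=m(\ell n)^d$, with $\ell$ even and of order $T$, and give $m\ell^d$ unknowns to each cell. In each cell, apply a unitary matrix that sends the $m$ unknowns belonging to $\cL$ to the normalized constant vectors on a subgrid of $\ell^d$ points. The spectrum and the bounds on $M_n$ do not change, only adjacent cells are coupled, and $R_n$ becomes a local average.
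\end{remark}

\section{The least maximum spectral relative error}\label{sec:main}

\subsection{General chiral operators}

\begin{theorem}\label{thm:main}
Let $\cL$ be as in Section~\ref{ssec:op} and chiral. There are $c,C,\eta_0>0$, depending only on $\cL$, such that for every $\kappa\ge1$
\[
\Emin(\eta,\kappa)\ge\gamma(CS^d)\quad(\eta>0),\qquad
\Emin(\eta,\kappa)\le\gamma(cS^d)\quad(\eta\ge\eta_0).
\]
In particular, $cS^{-d}\le\Emin(\eta,\kappa)\le CS^{-1}$ for $\eta\ge\eta_0$.
\end{theorem}

\begin{proof}
We argue with the positive eigenvalues. The negative ones are treated in the same way.

\emph{Lower bound.} Since $\gamma\le1$, it is enough to consider a scheme with $\cE<1$. Let $s=CS^d$, $k\ge s$ and $\ell=\lfloor\lambda_k/(2C_0S)\rfloor$. Since $\lambda_k\asymp k^{1/d}$, for large $C$ we have $\ell\ge1$ and $\ell^d/q\ge k/s$. Apply Theorem~\ref{thm:spurious} with $t_1=0$ and $t_2$ slightly larger than $\lambda_k$. For large $n$, the matrix $L_n$ has at least $k+\lfloor k/s\rfloor$ eigenvalues in $(0,t_2]$. Letting $t_2\downarrow\lambda_k$, we get
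\[
\limsup_{n\to\infty}\lambda_{k+\lfloor k/s\rfloor}(L_n)\le\lambda_k .
\]
Hence $\cE\ge1-\lambda_k/\lambda_{k+\lfloor k/s\rfloor}$, and so $\cE\ge\gamma(s)$.

\emph{Upper bound.} Apply Theorem~\ref{thm:construction} with $\cL_1=\cL$, $\eps=1$ and $T=\eta/C_1$, so that $V=S/C_1$. Write $\lambda_i'=\lambda_i(\cL')$. Then
\begin{equation}\label{eq:compare}
\Emin(\eta,\kappa)\le\sup_{i\ne0}\,(1-\lambda_i'/\lambda_i),
\end{equation}
where we used $0<\lambda_i'/\lambda_i\le1$.

The number of $j\ge1$ with $V|\lambda_{-j}|<\lambda_k$ is at most $\lfloor k/s\rfloor$, where now $s=cV^d$, and $s>1$ if $\eta_0$ is large. Therefore $\lambda'_{k+\lfloor k/s\rfloor}\ge\lambda_k$. Given $i\ge1$, let $k$ be the largest integer with $k+\lfloor k/s\rfloor\le i$. Then $i\le k+\lfloor(k+1)/s\rfloor\le k+\lfloor2k/s\rfloor$, so
\[
1-\frac{\lambda_i'}{\lambda_i}\le1-\frac{\lambda_k}{\lambda_{k+\lfloor2k/s\rfloor}}\le\gamma(s/2).
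\]
The last assertion follows from \eqref{eq:gamma}.
\end{proof}

\subsection{Scalar operators on the circle}

\begin{theorem}\label{thm:scalar}
Let $\cL u=-i(au'+\frac12a'u)+a_0u$ on $\T$, with $a,a_0$ smooth and real and $a$ nowhere zero. Suppose that $\cL$ is invertible. Then
\[
\Emin(\eta,\kappa)\ge\frac2{\pi\eta\sqrt\kappa+6}\quad\text{for all }\eta>0,\ \kappa\ge1,
\]
and
\[
\lim_{\eta\to\infty}\eta\sqrt\kappa\;\Emin(\eta,\kappa)=\frac2\pi\quad\text{uniformly in }\kappa\ge1 .
\]
\end{theorem}

\begin{proof}
The Liouville change of variable $y=\int_0^xa^{-1}\big/\int_0^1a^{-1}$, followed by multiplication by a suitable smooth nowhere vanishing function, makes $\cL$ unitarily equivalent to a non-zero real multiple of $D+\alpha$. After a reflection if necessary, the multiple is positive, and we can take $0<\alpha<2\pi$. These operations preserve the class $(\eta,\kappa)$, since $\tau$ is arbitrary, and they preserve $\cE$. So let $\cL=D+\alpha$. Its spectrum is $\alpha+2\pi\Z$, and $w=1/(2\pi)$, $|\nu|=1$.

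\emph{Lower bound.} Take a scheme with $\cE\le2/(\pi S)$, since otherwise there is nothing to prove. Let $b>\pi^2(1+\cE)S$ with $\pm b$ outside the spectrum. By Theorem~\ref{thm:spurious}, for large $n$ the matrix $L_n$ has more eigenvalues than $\cL$ in $(-b,b]$. Along a subsequence, the same is true in $[0,b]$ or in $(-b,0)$. The two cases are symmetric, so assume the first.

Put $k=N(\cL;[0,b])$, so that $b<\lambda_{k+1}\le b+2\pi$. The matrix $L_n$ has at least $k+1$ eigenvalues in $[0,b]$, and by (S2) it has a further one tending to $\lambda_{k+1}$. Hence $\limsup\lambda_{k+2}(L_n)\le\lambda_{k+1}$ along the subsequence, and
\[
\cE\ge1-\frac{\lambda_{k+1}}{\lambda_{k+2}}=\frac{2\pi}{\lambda_{k+2}}\ge\frac{2\pi}{b+4\pi}.
\]
Let $b\downarrow\pi^2(1+\cE)S$ and use $\pi S\cE\le2$. This gives $\cE\ge2/(\pi S+6)$.

\emph{Upper bound.} Fix $0<\eps\le1$. For large $\eta$, apply Theorem~\ref{thm:construction} with $\cL_1=D+\pi$ and $T=\pi\eta/(1+4\eps)\ge2$. The eigenvalues of $-V\cL_1$ are the odd multiples of $\pi V$.

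Suppose that exactly $j$ of $\lambda_1',\dots,\lambda_k'$ come from $-V\cL_1$. If $j=0$, then $\lambda_k'=\lambda_k$. If $j\ge1$, then $j<k$ because $\lambda_1<\pi V$, and
\[
\lambda_k\ge\lambda_k'\ge\pi V(2j-1)\ge\pi Vj,\qquad\lambda_k'\ge\lambda_{k-j}=\lambda_k-2\pi j .
\]
So $1-\lambda_k'/\lambda_k\le2/V$, and the same holds for negative $k$. As in \eqref{eq:compare},
\[
\Emin(\eta,\kappa)\le\frac2V=\frac{2(1+4\eps)}{\pi\eta\sqrt\kappa}.
\]
The threshold on $\eta$ does not depend on $\kappa$, and $\eps$ is arbitrary.
\end{proof}

For example, every consistent Hermitian three-point finite difference scheme for such an operator, on any mapped grid, has $\cE\ge2/(\pi+6)>0.21$.

\subsection{The $d$-dimensional Dirac operator}\label{ssec:dirac}
Let $d\ge3$ be odd, and let $\mathcal Q$ be a real positive definite $d\times d$ matrix. Take Hermitian matrices $\Gamma_j$ of size $2^{(d-1)/2}$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\mathcal Q_{ij}I$. The operator
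\[
\cL_{\mathcal Q}=\sum_{j=1}^d\Gamma_j(D_j+\pi)
\]
is the Dirac operator of a flat torus with antiperiodic conditions. For $d=3$ it is also called the Weyl operator. Each $p\in(2\Z+1)^d$ contributes the eigenvalues $\pm\pi\sqrt{p^T\mathcal Qp}$, with multiplicity $2^{(d-3)/2}$.

\begin{corollary}
Let $\eta\ge\eta_0(\cL_{\mathcal Q})$ and $\kappa\ge1$.
\begin{itemize}
\item[(i)] If $\mathcal Q=I$, then $\Emin(\eta,\kappa)\asymp1/(\eta^2\kappa)$.
\item[(ii)] If $d\ge5$ and $\mathcal Q$ is not a multiple of an integer matrix, then $\Emin(\eta,\kappa)=o(S^{-2})$ as $S\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} it is enough to estimate $\gamma(s)$ for $s=X^d$ and large $X$.

(i) The positive eigenvalues have the form $\pi\sqrt J$ with $J\equiv d\pmod8$. Let $k\ge s$ be the first index with $\lambda_{k+1}>\lambda_k$. Then $\lambda_k=\lambda_{\lceil s\rceil}\le CX$ and $\lambda_{k+1}^2\ge\lambda_k^2+8\pi^2$. Hence $\gamma(s)\ge1-\lambda_k/\lambda_{k+1}\ge cX^{-2}$.

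For the converse we use the theorems of Gauss and Siegel \cite{Grosswald,Siegel}: every positive integer $J\equiv3\pmod8$ is a sum of three odd squares in at least $cJ^{1/4}$ ways. Choose the remaining $d-3$ odd coordinates freely, with sum of squares at most $J/2$. It follows that, for every large $J\equiv d\pmod8$, the number $\lambda=\pi\sqrt J$ is an eigenvalue of multiplicity at least $c\lambda^{d-5/2}$.

Let $k\ge s$ and $\lambda=\lambda_k$, so that $\lambda\ge cX$ and $\lfloor k/s\rfloor\le C(\lambda/X)^d$. If $\lambda\ge X^2$, then by \eqref{eq:weyl} the $k$-th term of $\gamma(s)$ is at most $C(X^{-d}+\lambda^{-1})\le CX^{-2}$. If $\lambda\le X^2$, then passing from $\lambda_k$ to $\lambda_{k+\lfloor k/s\rfloor}$ takes at most $1+C\lambda^{5/2}X^{-d}$ steps, each of which increases the square of the eigenvalue by $8\pi^2$. So the $k$-th term is at most
\[
C\lambda^{-2}(1+\lambda^{5/2}X^{-d})\le C(X^{-2}+X^{1-d})\le CX^{-2}.
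\]

(ii) By G\"otze's theorem \cite{Gotze}, the number of lattice points in the $t$-dilate of an irrational ellipsoid, in dimension $d\ge5$, equals the volume up to an error $o(t^{d-2})$. Apply it to the $2^d$ sublattices of $\Z^d$ on which a given set of coordinates is even, and use inclusion-exclusion to count the odd vectors. We get $|\lambda_{\pm k}|=(k/w)^{1/d}(1+o(k^{-2/d}))$. Only $k\ge s$ contributes to $\gamma(s)$, so $\gamma(s)\le1/s+o(s^{-2/d})=o(X^{-2})$.
\end{proof}

\section{Conclusions}

For chiral first-order operators on tori, the maximum spectral relative error of a consistent Hermitian scheme has a lower bound that no mapped grid can remove. It depends on the stencil and on the mass matrix only through $\eta\sqrt\kappa$. For large $\eta$, it is attained up to constant factors in $\eta$ by a scheme whose only asymptotic defect is one fast mirror branch. In the scalar one-dimensional case, a small error $\cE$ requires $\eta\sqrt\kappa\ge(2-o(1))/(\pi\cE)$, and for large $\eta$ this width is asymptotically sufficient. We have not determined the exact constants for systems or for $d\ge3$, nor the exact value of $\Emin$ for short stencils.

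\appendix
\section{Auxiliary results}\label{app}

In this appendix all the parameters in \eqref{eq:pencil} are fixed, and constants may depend on everything except $n$. We put $h=1/n$, $\lambda_k'=\lambda_k(\cL')$, and $L_n=M_n^{-1}K_n$ with the matrices of \eqref{eq:pencil}. Grid functions carry the norms
\[
\|v\|^2=h^d\sum_x|v(x)|^2,\qquad\|v\|_*=\|v\|+n\sum_j\|\nabla_jv\| .
\]
Let $\mathcal J$ be the piecewise constant extension on the cells $x+[0,h)^d$. It is an isometry into $L^2$, and $\mathcal J^*$ takes cell averages. Let $\mathcal I$ be the multilinear interpolation. We use the standard estimates
\begin{gather*}
\|\mathcal Iv-\mathcal Jv\|\le Ch\|v\|_*,\qquad\|\mathcal Iv\|_{H^1}\le C\|v\|_*,\qquad\|\mathcal J^*\psi\|_*\le C\|\psi\|_{H^1},\\
\|\mathcal J\mathcal J^*\psi-\psi\|+\|\mathcal I\mathcal J^*\psi-\psi\|\le Ch\|\psi\|_{H^1}.
\end{gather*}

\begin{lemma}\label{lem:low}
The pencil \eqref{eq:pencil}, with $R_n=\mathcal J^*$, satisfies \textup{(S1)} and \textup{(S2)} for $\cL'$. For large $n$ it is invertible, and
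\begin{equation}\label{eq:recip}
\left|\frac1{\lambda_k(L_n)}-\frac1{\lambda_k'}\right|\le\frac Cn\qquad\text{for every index $k$ of $L_n$}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: ellipticity.} We claim that, for large $n$,
\begin{equation}\label{eq:ell}
\|v\|_*\le C(\|K_nv\|+\|v\|).
\end{equation}
By \eqref{eq:f}, the eigenvalues of $\mu\omega(x_0,\theta)$ have modulus at least $|s|+\Delta\ge c|\theta|$. Indeed, $|s|\ge c|\theta|$ near $\theta=0$, and $\Delta>0$ for $\theta\ne0$. So, by the discrete Fourier transform, \eqref{eq:ell} holds uniformly in $x_0$ for the matrix $K_n^{x_0}$ with constant symbol $n\mu\omega(x_0,\theta)$.

The coefficients of $K_n$ are Lipschitz. Hence, for $v$ supported within distance $\delta$ of $x_0$,
\[
\|(K_n-K_n^{x_0})v\|\le C(\delta+h)\|v\|_*+C\|v\| .
\]
This gives \eqref{eq:ell} for such $v$ when $\delta$ is small. The commutators of $K_n$ with the functions of a fixed smooth partition of unity are uniformly bounded, so \eqref{eq:ell} holds for all $v$.

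\emph{Step 2: consistency.} We claim that
\begin{equation}\label{eq:cons}
|\ip{K_nv}u-\ip{\cL'\mathcal Iv}{\mathcal Iu}|\le Ch\|v\|_*\|u\|_* .
\end{equation}
The contribution of $W_n$ is bounded by the right-hand side, and so is the difference of the terms of order zero. By the symmetric form of \eqref{eq:L}, it remains to compare $\ip{D_j^{(n)}v}{au}$ with $\ip{D_j\mathcal Iv}{a\mathcal Iu}$ for a smooth matrix function $a$.

Up to an admissible error, we can replace $a\mathcal Iu$ by $\mathcal J(au)$. The second expression then becomes $\ip{\mathcal J^*D_j\mathcal Iv}{au}$. Both $\mathcal J^*D_j\mathcal Iv$ and $D_j^{(n)}v$ are convex combinations of translates of $-in\nabla_jv$ by a bounded number of mesh steps. Move the translations onto $au$, which they change by at most $Ch\|u\|_*$ in norm. This proves \eqref{eq:cons}.

\emph{Step 3: the inverses.} Let $f\in L^2$ and $\psi=(\cL')^{-1}f$, so that $\|\psi\|_{H^1}\le C\|f\|$. Up to errors bounded by $Ch\|v\|_*\|f\|$,
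\begin{equation}\label{eq:dual}
\ip v{\mathcal J^*f}\simeq\ip{\mathcal Iv}{\cL'\psi}=\ip{\cL'\mathcal Iv}\psi\simeq\ip{\cL'\mathcal Iv}{\mathcal I\mathcal J^*\psi}\simeq\ip{K_nv}{\mathcal J^*\psi}.
\end{equation}
Taking $f=\mathcal Jv$, we get $\|v\|\le C\|K_nv\|+Ch\|v\|_*$. With \eqref{eq:ell}, this yields $\|v\|_*\le C\|K_nv\|$ for large $n$. So $K_n$ is invertible, and \eqref{eq:dual} gives
\begin{equation}\label{eq:res}
\|K_n^{-1}\mathcal J^*-\mathcal J^*(\cL')^{-1}\|\le Ch .
\end{equation}
Moreover $\|(M_n^{1/2}-I)v\|\le\|(M_n-I)v\|\le Ch\|v\|_*$, so $\|(M_n^{1/2}-I)K_n^{-1}\|\le Ch$. Therefore
\[
\|\mathcal JM_n^{1/2}K_n^{-1}M_n^{1/2}\mathcal J^*-(\cL')^{-1}\|\le Ch .
\]
The non-zero eigenvalues of the first operator are the numbers $1/\lambda_k(L_n)$. Weyl's perturbation inequality for compact self-adjoint operators now gives \eqref{eq:recip}.

Finally, $(M_n-I)\mathcal J^*u\to0$ for smooth $u$, and hence for all $u\in L^2$. Condition (S1) follows. For (S2), take $u_n=K_n^{-1}M_n\mathcal J^*\cL'u$ and use \eqref{eq:res}.
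\end{proof}

\begin{lemma}\label{lem:fill}
Suppose that the eigenvalues of $L_n$ lie in $[-T_1n,T_1n]$ and satisfy \eqref{eq:recip}. Suppose that $n^{-d}\sum_k\delta_{\lambda_k(L_n)/n}$ converges weakly to a measure with density at most $dw'|t|^{d-1}$. Let $Q_n$ be integers with $\liminf Q_n/n^d>w'T_1^d$. Then, for large $n$, there is a real diagonal matrix $Y_n$ such that $L_n\oplus Y_n$ has $Q_n$ positive and $Q_n$ negative eigenvalues, and
\[
\max_{1\le|k|\le Q_n}\left|\frac{\lambda_k(L_n\oplus Y_n)}{\lambda_k'}-1\right|\to0 .
\]
\end{lemma}

\begin{proof}
We treat the positive eigenvalues $\mu_1\le\dots\le\mu_p$ of $L_n$. The negative ones are treated in the same way. The limit measure has no atoms, so the distribution functions converge uniformly. Thus, uniformly for $i\le j$,
\begin{equation}\label{eq:count}
j\le w'\mu_j^d+o(n^d),\qquad j-i\le w'(\mu_j^d-\mu_i^d)+o(n^d).
\end{equation}
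Put $\iota(t)=\min\{k\ge1:\lambda_k'\ge t\}$. By Weyl's law, $\iota(t)=w't^d+o(n^d)$ uniformly for $0<t\le T_1n$.

Fix $\delta>0$. Define a strictly increasing sequence by $k_0=0$ and
\[
k_j=\begin{cases}j&\text{if }\mu_j\le\delta n,\\ \max(k_{j-1}+1,\iota(\mu_j))&\text{if }\mu_j>\delta n.\end{cases}
\]
For each $j$, either $k_j=j$ or $k_j=\iota(\mu_i)+j-i$ for some $i\le j$. In both cases \eqref{eq:count} gives $k_j\le w'\mu_j^d+o(n^d)$. In particular $k_p\le Q_n$ for large $n$.

If $\mu_j>\delta n$, it follows that $\mu_j\le\lambda'_{k_j}\le(1+o(1))\mu_j$. If $\mu_j\le\delta n$, then \eqref{eq:recip} gives $|\mu_j/\lambda_{k_j}'-1|\le C\delta$.

For every $k\le Q_n$ that is not one of the $k_j$, put the entry $\lambda_k'$ in $Y_n$. The positive eigenvalues of $L_n\oplus Y_n$ are then in bijection with $\lambda_1',\dots,\lambda'_{Q_n}$, with relative error at most $C\delta+o(1)$. Sorting preserves termwise inequalities between two lists, so the same bound holds for the ordered eigenvalues. To finish, let $\delta=\delta_n$ tend to zero slowly enough.
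\end{proof}

\begin{thebibliography}{99}
\bibitem{Atiyah} M.~F. Atiyah, Eigenvalues of the Dirac operator, in \emph{Arbeitstagung Bonn 1984}, Lecture Notes in Math. 1111, Springer, 1985, 251--260.
\bibitem{BGS} G. Barbarino, C. Garoni, S. Serra-Capizzano, Block generalized locally Toeplitz sequences: theory and applications in the multidimensional case, \emph{Electron. Trans. Numer. Anal.} 53 (2020), 113--216.
\bibitem{BD} P. Baum, R.~G. Douglas, $K$ homology and index theory, \emph{Proc. Sympos. Pure Math.} 38, Part 1 (1982), 117--173.
\bibitem{Bianchi} D. Bianchi, Analysis of the spectral symbol associated to discretization schemes of linear self-adjoint differential operators, arXiv:2004.10058.
\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{BDK} L. Borcea, V. Druskin, L. Knizhnerman, On the continuum limit of a discrete inverse spectral problem on optimal finite difference grids, \emph{Comm. Pure Appl. Math.} 58 (2005), 1231--1279.
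\bibitem{CGJ} H. Cornean, H. Garde, A. Jensen, Discrete approximations to Dirac operators and norm resolvent convergence, arXiv:2203.07826.
\bibitem{Friedan} D. Friedan, A proof of the Nielsen--Ninomiya theorem, \emph{Comm. Math. Phys.} 85 (1982), 481--490.
\bibitem{FM} M. Furuta, S. Matsuo, The index of mesoscopic Wilson--Dirac operators: I, arXiv:2611.08266.
\bibitem{Gotze} F. G\"otze, Lattice point problems and values of quadratic forms, \emph{Invent. Math.} 157 (2004), 195--226.
\bibitem{Grosswald} E. Grosswald, \emph{Representations of Integers as Sums of Squares}, Springer, 1985.
\bibitem{Ivrii} V.~Ya. Ivrii, Accurate spectral asymptotics for elliptic operators that act in vector bundles, \emph{Funct. Anal. Appl.} 16 (1982), 101--108.
\bibitem{NN} H.~B. Nielsen, M. Ninomiya, Absence of neutrinos on a lattice I, \emph{Nuclear Phys. B} 185 (1981), 20--40.
\bibitem{Siegel} C.~L. Siegel, \"Uber die Classenzahl quadratischer Zahlk\"orper, \emph{Acta Arith.} 1 (1935), 83--86.
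\bibitem{Stacey} R. Stacey, Eliminating lattice fermion doubling, \emph{Phys. Rev. D} 26 (1982), 468--472.
\bibitem{VW} C. Vafa, E. Witten, Eigenvalue inequalities for fermions in gauge theories, \emph{Comm. Math. Phys.} 95 (1984), 257--276.
\bibitem{VB} R. Vichnevetsky, J.~B. Bowles, \emph{Fourier Analysis of Numerical Approximations of Hyperbolic Equations}, SIAM, 1982.
\bibitem{Wilson} K.~G. Wilson, Quarks and strings on a lattice, in \emph{New Phenomena in Subnuclear Physics}, Plenum, 1977, 69--142.
\bibitem{Zenkin} S.~V. Zenkin, Extension of the Nielsen--Ninomiya theorem, \emph{Phys. Rev. D} 58 (1998), 057505.
\end{thebibliography}
\end{document}
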